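\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Asymptotically Sharp Lower Bounds on the Gaussian Phase Transition of Multichannel Total Variation Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Xu, Cai and Lai located the number of Gaussian measurements at which total variation (TV) minimization starts to recover a piecewise constant signal. We ask how far this threshold can be lowered by jointly recovering $p$ channels with common jumps, and by changing the penalty. The whole array is measured by an i.i.d.\ Gaussian matrix, its length tends to infinity, and a fraction $\eps$ of the positions are jumps. For every $p$ and every norm placed on the jumps, we prove that the worst-case threshold per entry is at least $\eps+(1-\eps)\sqrt\eps$. The Euclidean norm attains this curve as $p\to\infty$. For jumps with independent positions and uniform directions, we consider all seminorms built from windows of at most $r$ differences, repeated with period at most $r$. As $\ell=\log(1/(r\eps))\to\infty$, each of them needs at least $(1-o(1))\,\eps\,(\ell/p+\sqrt{\ell/2})$ measurements per entry. Euclidean TV attains this bound for $r=1$, and an explicit penalty attains it for every $r\le p$. Thus, at any fixed range, joint recovery reduces the logarithmic overhead to its square root but cannot remove it.
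\end{abstract}

\section{Introduction}
A convex program that recovers a structured signal from Gaussian measurements has a sharp threshold between failure and success \cite{CRPW,ALMT}. For $\ell_1$ minimization with a small fraction $\eps$ of nonzero entries, the threshold is about $2\eps\log(1/\eps)$ measurements per entry. A standard way to remove the logarithm is to recover many channels with a common support together. As the number of channels grows, the curve for block-sparse signals tends to $2\eps-\eps^2$ \cite{DJM}.

We study the same question for piecewise constant signals. Let $x\in\R^{n\times p}$ have rows $x_1,\dots,x_n$, one column for each channel, and differences $(Bx)_i=x_{i+1}-x_i$. Let $A:\R^{n\times p}\to\R^m$ have i.i.d.\ standard Gaussian entries. We try to recover $x$ by solving
\begin{equation}\label{eq:program}
\min_z f(z)\quad\text{s.t.}\quad Az=Ax .
\end{equation}
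The usual penalty is $\TV(z)=\sum_i|(Bz)_i|$, where $|\cdot|$ is the Euclidean norm. For $p>1$ it is known as the group fused lasso \cite{BV}.

Two works on a single channel are our starting points. First, Donoho, Johnstone and Montanari \cite{DJM} computed the risk of TV denoising numerically, for worst-case and for randomly placed jumps, and observed that it predicts the phase transition. Second, Zhang, Xu, Cai and Lai \cite{ZXCL} justified this prediction when the number of jumps is proportional to $n$. They showed that the subdifferential of TV is weakly decomposable, using a subgradient that interpolates linearly between the signs of consecutive jumps. Neither work determines how much more channels, or a better local penalty, could gain.

Our main contribution is to determine that gain, through three results.
\begin{enumerate}
\item For every nonconstant signal and every $p$, Theorem~\ref{thm:each} gives an explicit estimate of the TV threshold, with an error bound. It involves only the segment lengths and the norm of the multichannel version of the subgradient in \cite{ZXCL}.
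\item For worst-case signals with a fraction $\eps$ of jumps, no number of channels and no norm on the jumps brings the limiting threshold per entry below
\begin{equation}\label{eq:Psi}
\Psi(\eps)=\eps+(1-\eps)\sqrt\eps .
\end{equation}
Euclidean TV is within a factor $1+O(p^{-1/2})$ of this curve, uniformly in $\eps$ (Theorem~\ref{thm:worst}).
\item For jumps with independent positions and uniform directions, the TV threshold per entry is
\begin{equation}\label{eq:intro}
(1+o(1))\,\eps\Big(\tfrac1p\log\tfrac1\eps+\sqrt{\tfrac12\log\tfrac1\eps}\Big)
\end{equation}
as $n\to\infty$ and then $\eps\to0$, uniformly in $p$. As $r\eps\to0$, seminorms with range and period at most $r$ can at best replace $1/\eps$ by $1/(r\eps)$ inside the logarithms. For $r\le p$ we construct one that does so (Theorem~\ref{thm:average}).
\end{enumerate}

The closest earlier results concern $p=1$. Cai and Xu \cite{CX} showed that recovering all signals with $k$ jumps takes between order $\sqrt{nk}$ and order $\sqrt{nk}\log n$ measurements. We use their alternating signal in Theorem~\ref{thm:worst}. For well-separated jumps there are bounds of order $k\log(en/k)$ on the denoising risk \cite{GLCS} and $k\log^2n$ on the number of measurements \cite{GMS}. Other signal-dependent bounds appear in \cite{DHA}. Harmonic numbers of segment lengths appear for monotone signals in \cite{Pn}, and sums of reciprocal lengths appear in the compatibility constant of \cite{vdG}. The cost of a long flat segment is a taut string energy, whose Brownian constant for $p=1$ was found in \cite{LP}. Replacing the tube around the string by a quadratic penalty, which leads to a linear filter, is studied in \cite{KL}. For $p>1$, the works \cite{BV,TZ} analyze change-point detection and estimation error. We know of no earlier derivation of \eqref{eq:Psi} or of the square-root term in \eqref{eq:intro}.

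Section~\ref{sec:background} fixes the notation and collects the tools. Section~\ref{sec:result} proves the results, and Section~\ref{sec:conclusion} records their limits.

\section{Background}\label{sec:background}
\subsection{Definitions and Notations}
We write $|\cdot|$ for Euclidean and Frobenius norms, $[n]=\{1,\dots,n\}$, and $\log_+=\max\{\log,0\}$. The letter $C$ denotes absolute constants, and $g$ denotes a standard Gaussian array of the appropriate size. Matrices act on each channel separately. For a set $\cK$, let $D(\cK)=\E\,\mathrm{dist}(g,\cK)^2$.

Let $x$ have $k\ge1$ jumps, at $t_1<\dots<t_k$, and put $t_0=0$, $t_{k+1}=n$. For $0\le j\le k$, segment $j$ is the integer interval $(t_j,t_{j+1}]$, of length $L_j$. The jump directions are $a_j=(Bx)_{t_j}/|(Bx)_{t_j}|$, and we put $a_0=a_{k+1}=0$. Define
\begin{equation}\label{eq:LWR}
\cL=\frac12\sum_{j=1}^k\log(L_{j-1}L_j),\qquad
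W=\sum_{j=0}^k\frac{|a_{j+1}-a_j|^2}{L_j},\qquad R=\sqrt{nW}.
\end{equation}
We have $W\le4k$, and $R\ge\sum_j|a_{j+1}-a_j|\ge2$ by Cauchy--Schwarz.

\begin{define}
The class $\cF_{p,r}$ consists of the penalties
\[
f(x)=\sum_{J\subseteq[n-1]}\varphi_J\big((Bx)_J\big),
\]
where $J$ runs over intervals of at most $r$ integers. The $\varphi_J$ are seminorms, not all zero. They are defined for all such intervals in $\mathbb Z$, do not depend on $n$, and satisfy $\varphi_{J+q}=\varphi_J$ for some period $1\le q\le r$.
\end{define}
The class contains TV with any norm on the jumps. For $r\ge2$ it also contains overlapping group penalties and differences of order up to $r$. The $\varphi_J$ may be tuned to $p$, $r$ and $\eps$.

\begin{define}
A \emph{random signal with jump rate $\eps$} has as its differences the first $n-1$ terms of an i.i.d.\ sequence. Each term is zero with probability $1-\eps$. Otherwise it is drawn from a fixed orthogonally invariant law on $\R^p\setminus\{0\}$.
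\end{define}

\subsection{Phase Transition Based on the Statistical Dimension}
For a seminorm $f$ with $f(x)>0$, let $\delta_f(x)=D(\mathrm{cone}(\partial f(x)))$. By \cite[Theorem II]{ALMT}, $x$ is the unique solution of \eqref{eq:program} with probability at least $1-\eta$ if $m\ge\delta_f(x)+\sqrt{8np\log(4/\eta)}$. The probability is at most $\eta$ if $m\le\delta_f(x)-\sqrt{8np\log(4/\eta)}$. We therefore call $\delta_f(x)/(np)$ the threshold per entry.

Let $f'(x;z)$ be the directional derivative. It is sublinear in $z$ and at most $f(z)$. By polarity, for every $\lambda\ge0$,
\begin{equation}\label{eq:dual}
\delta_f(x)=\E\max\big\{2\ip gz-|z|^2:\ f'(x;z)\le0\big\}\le D(\lambda\partial f(x)).
\end{equation}
The threshold identified in \cite{ZXCL} is $\min_\lambda D(\lambda\partial\TV(x))$. We bound $\delta_f$ from below and $D(\lambda\partial f)$ from above, so we need no further comparison between them.

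\subsection{Gaussian Tools}
We use Gaussian concentration, the Sudakov--Fernique inequality, and the bound $\E\|G\|_{\rm op}\le\sqrt q+\sqrt p$ for a standard Gaussian $q\times p$ matrix \cite{Ver}. We also use four facts.

\emph{(F1)} A $1$-Lipschitz function $F(g)$ has variance at most $1$. Its mean is thus within $1$ of any median. If $F\ge0$, then $(\E F^2)^{1/2}$ exceeds a median by at most $2$.

\emph{(F2)} If $\cK$ is the intersection of $s$ closed, convex, origin-symmetric sets, each of Gaussian measure at least $1/2$, then $D(\cK)\le2s$. Indeed, $\mathbb P(g\in\cK)\ge2^{-s}$ by the Gaussian correlation inequality \cite{Roy}, and $D(\cK)\le-2\log\mathbb P(g\in\cK)$ by Talagrand's transportation inequality \cite{Tal}.

\emph{(F3)} Let $c$ be the projection of $g\in\R^M$ onto $\cC_M=\{c_1\ge\dots\ge c_M\ge0\}$. Then $\E|c|^2=\frac12\sum_{i\le M}1/i$ \cite[Section 3]{ALMT}. With $S_i=g_1+\dots+g_i$ and $S_0=0$, we also have
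\[
S_i\le c_1+\dots+c_i\le\max_{0\le l\le M}S_l .
\]
The first inequality holds because $g-c$ lies in the polar cone. For the second, let $l$ be the last index with $c_l>0$, or $l=0$ if there is none. We can move $c$ by a small multiple of $\pm1_{[l]}$ inside the cone, so $\sum_ic_i=S_l$.

\emph{(F4)} For $\mu>0$ put
\begin{equation}\label{eq:param}
\kappa=\sqrt{\frac{\mu}{\mu+4}},\qquad \gamma=\frac{\kappa(1+\kappa^2)}2,\qquad \Lambda=\frac{(1-\kappa^2)^2}{8\kappa}.
\end{equation}
Every $\kappa\in(0,1)$ arises in this way. The function $h(\theta)=\mu/(\mu+2-2\cos\theta)$ has mean $\kappa$ on $[0,\pi]$. Differentiating in $\mu$ shows that $h(1-h)/\mu$ has mean $\Lambda$, and hence $h^2$ has mean $\gamma$. The filter $H=\mu(\mu I+B^TB)^{-1}$ has eigenvalues $h(\pi j/n)$, $0\le j<n$. Since $h$ is decreasing,
\begin{equation}\label{eq:trace}
n\kappa\le\tr H\le n\kappa+1 .
\end{equation}
Moreover, $HB^TBH=\mu(H-H^2)$.

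\subsection{Central Issue and Our Approach}
Two kinds of perturbation make recovery hard. The first spreads a jump over nearby positions. It contributes $\cL$ in total, a cost that the channels share. The second adds the smoothed noise $Hg$ to every channel. This raises the penalty, but the increase can be paid for by shifting whole segments so that the existing jumps shrink. Shifting a short segment changes the signal very little, and the resulting contribution is about $pR/2$. The channels do not share this cost.

For random jumps, $\E(1/L_j)$ is about $\eps\log(1/\eps)$, so $R$ is about $n\eps\sqrt{2\log(1/\eps)}$. This is the source of the square root in \eqref{eq:intro}. Lemma~\ref{lem:lower} turns the two perturbations into a lower bound. Lemmas~\ref{lem:short}--\ref{lem:upper} construct subgradients that match it.

\section{Main Results}\label{sec:result}
\subsection{A Lower Bound for Local Penalties}
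Fix $f\in\cF_{p,r}$ with period $q$. Let $\nu_t(\xi)$ be the sum of $\varphi_J$ over all intervals $J\subset\mathbb Z$ containing $t$, evaluated at a single jump $\xi$ in position $t$. Then $\nu_t$ is a seminorm, $\nu_{t+q}=\nu_t$, and
\begin{equation}\label{eq:sub}
f(z)\le\sum_{t=1}^{n-1}\nu_t((Bz)_t).
\end{equation}
Put $\omega_t^2=\E\,\nu_t(\theta)^2$ for $\theta$ uniform on the unit sphere, and $\Omega=\sum_{t=1}^{n-1}\omega_t^2$.

Call jump $j$ \emph{isolated} if $L_{j-1},L_j\ge r$. Call a segment \emph{clean} if each of its ends is an isolated jump or an end of the signal. Assume that $\nu_{t_j}$ has a gradient $b_j$ at $a_j$ for every isolated $j$, and put $b_0=b_{k+1}=0$. Define
\[
W_f=\sum_{j\ \rm clean}\frac{|b_{j+1}-b_j|^2}{L_j},\qquad
\cL_f=\frac12\sum_{j\ \rm isolated}\Big(\log_+\frac{L_{j-1}}{2r}+\log_+\frac{L_j}{2r}\Big).
\]

\begin{lem}\label{lem:lower}
In this setting, let $0<\mu\le W_f/\Omega$ and $\tau=\tr H$. Then $\delta_f(x)\ge\max\{\cL_f,p\tau\}$ and
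\begin{equation}\label{eq:lower}
\delta_f(x)\ge\cL_f+(p-2)\tau-8\sqrt{kp\tau}.
\end{equation}
\end{lem}
\begin{proof}
Write $x=x'+x''$, where $x'$ carries the isolated jumps and $x''$ the others. A window containing an isolated jump lies in $[n-1]$ and contains no other jump. Hence the inequality $f(x+z)\le f(x'')+\sum_t\nu_t((Bx'+Bz)_t)$ is an equality at $z=0$. Differentiating gives
\begin{equation}\label{eq:derivative}
f'(x;z)\le\sum_{j\ \rm isolated}\ip{b_j}{(Bz)_{t_j}}+\sum_{\text{other }t}\nu_t((Bz)_t).
\end{equation}
We build a test vector for \eqref{eq:dual} from three parts.

\emph{Shifting segments.} Let $w$ equal $(b_j-b_{j+1})/L_j$ on each clean segment $j$, and zero elsewhere. Then $|w|^2=W_f$, and $Bw$ is supported on the isolated jumps. Summation by parts in \eqref{eq:derivative} gives $f'(x;-w)\le-W_f$.

\emph{Smoothed noise.} The row $(BHg)_t$ is Gaussian with covariance $(BH^2B^T)_{tt}I_p$. By \eqref{eq:sub}, Minkowski's inequality and Cauchy--Schwarz,
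\begin{equation}\label{eq:cost}
\E f(Hg)^2\le p\,\Omega\,\tr(BH^2B^T)=p\,\Omega\,\mu\tr(H-H^2).
\end{equation}
Put $\alpha=f(Hg)/W_f$ and $z^0=Hg-\alpha w$. Then $f'(x;z^0)\le0$ and $\E|\alpha w|^2\le p\tr(H-H^2)$. Since $\alpha$ is even in $g$, it is uncorrelated with linear functions of $g$. Therefore
\begin{equation}\label{eq:z0}
\E\big[2\ip g{z^0}-|z^0|^2\big]=p\tr(2H-H^2)-\E|\alpha w|^2\ge p\tau .
\end{equation}

\emph{Spreading jumps.} Let $M_j=\lfloor L_j/(2q)\rfloor$. Let $\cM$ be the convex cone generated, over all isolated $j$, by the signals
\[
-a_j1_{(t_j,\,t_j+iq]}\quad(1\le i\le M_j),\qquad a_j1_{(t_j-iq,\,t_j]}\quad(1\le i\le M_{j-1}).
\]
We have $\ip{b_j}{a_j}=\nu_{t_j}(a_j)=\nu_{t_j\pm iq}(a_j)$, so \eqref{eq:derivative} gives $f'(x;\cdot)\le0$ on $\cM$. Each side of each isolated jump yields an isometric copy of $\cC_{M_j}$ or $\cC_{M_{j-1}}$, and these copies have disjoint supports. Let $z^1$ be the projection of $g$ onto $\cM$. By (F3) and $\sum_{i\le M}1/i\ge\log(M+1)$,
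\begin{equation}\label{eq:z1}
\E\big[2\ip g{z^1}-|z^1|^2\big]=\E|z^1|^2\ge\cL_f .
\end{equation}
The first claim follows from \eqref{eq:z0} and \eqref{eq:z1}.

For \eqref{eq:lower} we use $z^0+z^1$, so we must bound $\E\ip{z^1}{z^0}$. The cone $\cM$ lies in a subspace $\mathcal S$ in which each row is a multiple of one fixed unit vector. Almost everywhere, the Jacobian of $z^1$ is the orthogonal projection onto a subspace of $\mathcal S$. Gaussian integration by parts gives
\[
\E\ip{z^1}{Hg}\le\tr\big(P_{\mathcal S}(H\otimes I_p)\big)=\tau ,
\]
where $P_{\mathcal S}$ is the projection onto $\mathcal S$.

Next, segment $j$ supports at most two copies of $\cC_{M_j}$. By (F3) and Doob's inequality, the sum of the rows of $z^1$ over one copy has second moment at most $4qM_j\le2L_j$. So the projection of $z^1$ onto the signals that are constant on every segment has second moment at most $8(k+1)\le16k$. Since $w$ is such a signal, $|\E\ip{z^1}{\alpha w}|\le4\sqrt{kp\tau}$. Adding \eqref{eq:z0} and \eqref{eq:z1} and subtracting $2\E\ip{z^1}{z^0}$ proves \eqref{eq:lower}.
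\end{proof}

\subsection{Matching Subgradients for Euclidean TV}
Write $(\Delta u)_i=u_i-u_{i-1}$. For $\lambda>0$ and $|a|,|b|\le1$, define
\[
D_M(a,b)=\E\min\Big\{\sum_{i=1}^M|g_i-(\Delta u)_i|^2:\ u_0=\lambda a,\ u_M=\lambda b,\ |u_i|\le\lambda\text{ for all }i\Big\}.
\]
The elements of $\lambda\partial\TV(x)$ are the arrays $-\Delta u$ with $|u_i|\le\lambda$ and $u_{t_j}=\lambda a_j$ for $0\le j\le k+1$. Since $g$ is symmetric,
\begin{equation}\label{eq:split}
D(\lambda\partial\TV(x))=\sum_{j=0}^kD_{L_j}(a_j,a_{j+1}).
\end{equation}
We treat short pieces first, and then pieces with zero boundary values.

\begin{lem}\label{lem:short}
Let $M_0=\max\{1,\lfloor\lambda^2/(126^2p)\rfloor\}$. If $M\le M_0$ and $|a|,|b|\in\{0,1\}$, then
\[
D_M(a,b)\le\frac{\lambda^2|a-b|^2}{M}+\Big(\sqrt{\tfrac12(|a|+|b|)\log M}+C\sqrt p\Big)^2 .
\]
\end{lem}
\begin{proof}
Put $s=i/M$, $S_i=g_1+\dots+g_i$ and $\beta_i=S_i-sS_M$. Write
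\[
u_i=\lambda\big((1-s)a+sb\big)+\beta_i-y_i,\qquad y_0=y_M=0 .
\]
The objective becomes $|S_M-\lambda(b-a)|^2/M+|\Delta y|^2$. Hence
\[
D_M(a,b)=p+\lambda^2|a-b|^2/M+\E F^2,
\]
where $F$ is the least feasible value of $|\Delta y|$. The function $F$ is $1$-Lipschitz, being the distance from the centered noise $\Delta\beta$ to a fixed set. If $M=1$, then $F=0$. Otherwise $Y=18\sqrt{pM}$ satisfies $7Y\le\lambda$.

Doob's inequality on dyadic ranges of $i$ gives
\[
\E\max_{1\le i\le M}\frac{|S_i|^2}{s^{2/3}}\le\sum_{l\ge0:\,2^l\le M}8p\,2^l\,(M/2^l)^{2/3}\le40pM .
\]
So, outside an event of probability less than $1/8$, we have $|S_i|\le Ys^{1/3}$ and $|\beta_i|\le2Ys^{1/3}$ for all $i$. We work on this good event.

Let $M'=\lfloor M/2\rfloor$. Let $c$ be the projection of $(\ip a{g_i})_{i\le M'}$ onto $\cC_{M'}$, extended by zeros, and put
\[
m_i=c_1+\dots+c_i+4Ys^{2/3}.
\]
By (F3), $0\le m_i\le5Y$. We claim that
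\begin{equation}\label{eq:ball}
|\lambda a+\beta_i-m_ia|\le\lambda .
\end{equation}
This is clear if $a=0$, so let $|a|=1$. We have $\ip a{S_i}\le c_1+\dots+c_i+2sY$, by (F3) for $i\le M'$ and because $s>1/2$ for $i>M'$. Thus $d=m_i-\ip a{\beta_i}$ satisfies
\[
|\beta_i|^2/\lambda\le Ys^{2/3}\le d\le7Y\le\lambda .
\]
The squared norm in \eqref{eq:ball} is at most $(\lambda-d)^2+|\beta_i|^2\le(\lambda-d)^2+\lambda d\le\lambda^2$, as claimed.

Repeat the construction with $b$ and the reversed noise $-g_{M+1-i}$, whose bridge is $\beta_{M-i}$. On a second good event this gives $c'$ and $m'$. Take
\[
y_i=(1-s)\,m_i\,a+s\,m'_{M-i}\,b .
\]
Then $y_0=y_M=0$. By \eqref{eq:ball} and its reversed version, each $u_i$ is a convex combination of two vectors of norm at most $\lambda$. So $y$ is feasible.

The increments of $(1-s)m_i$ equal $(1-s)c_i$ plus a remainder. Since $\int_0^1(\frac23s^{-1/3})^2ds=\frac43$, the remainder has norm at most $4Y\sqrt{4/(3M)}+5Y/\sqrt M\le180\sqrt p$. The contributions of $c$ and $c'$ have disjoint supports. Hence
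\[
F\le Z+360\sqrt p,\qquad Z=(|c|^2+|c'|^2)^{1/2}.
\]
The function $Z$ is $1$-Lipschitz, and $\E Z^2\le\frac12(|a|+|b|)\log M+1$ by (F3). By Chebyshev's inequality, $Z\le(\E Z^2)^{1/2}+2$ with probability at least $3/4$. This event and the two good events hold together with probability greater than $1/2$. That bounds the median of $F$, and (F1) completes the proof.
\end{proof}

\begin{lem}\label{lem:bulk}
Let $\kappa\in(0,1)$, let $\gamma,\Lambda$ be as in \eqref{eq:param}, and put $\lambda=\sqrt\Lambda(\sqrt p+4)$.

(a) On every sufficiently long cycle $\mathbb Z_N$ there is an odd, shift-equivariant function $u^*$ of $g$ such that $|u^*_i|\le\lambda$ and $\E|g_i-(\Delta u^*)_i|^2\le\gamma(\sqrt p+C)^2$ for all $i$.

(b) For every $M\ge1$, $\sqrt{D_M(0,0)}\le\sqrt{Mp\gamma}+C\sqrt{M\gamma+p}$.
\end{lem}
\begin{proof}On the cycle, let $U=(\mu I+\Delta^T\Delta)^{-1}\Delta^T$ and $H_N=I-\Delta U$. The eigenvalues of $H_N$ are $h(2\pi j/N)\in(0,1]$. By (F4), the rows $\phi_i$ of $U$ have a common squared norm $\Lambda_N\to\Lambda$, and the rows of $H_N$ have a common squared norm $\gamma_N\to\gamma$. Since $\|\Delta U\|_{\rm op}\le1$, we have $|\phi_i-\phi_j|^2\le|i-j|$. For unit vectors $v,v'\in\R^p$,
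\[
|\phi_i\otimes v-\phi_j\otimes v'|^2\le|\phi_i-\phi_j|^2+\Lambda_N|v-v'|^2\le|i-j|+\Lambda_N|v-v'|^2 .
\]
Let $J$ be an arc of at most $\lfloor\Lambda\rfloor+1$ points. We compare $\ip{(Ug)_i}v$ with the sum of a Gaussian random walk in $i$ and an independent Gaussian linear form in $v$. The Sudakov--Fernique inequality gives
\[
\E\max_{i\in J}|(Ug)_i|\le2\sqrt\Lambda+\sqrt{p\Lambda_N}.
\]
The maximum is $\sqrt{\Lambda_N}$-Lipschitz. By (F1), for large $N$ the symmetric convex set $\cK_J=\{g:\max_{i\in J}|(Ug)_i|\le\lambda\}$ has measure at least $1/2$.

Considering $\kappa\le1/2$ and $\kappa>1/2$ separately gives $\lfloor\Lambda\rfloor+1\ge1/(15\kappa)\ge1/(30\gamma)$. So any $M$ consecutive points are covered by at most $30\gamma M+1$ such arcs. Also, for any array $\tilde g$,
\begin{equation}\label{eq:residual}
g-\Delta U\tilde g=H_Ng+(I-H_N)(g-\tilde g).
\end{equation}

For (a), let $\tilde g$ be the projection of $g$ onto $\{g:\max_i|(Ug)_i|\le\lambda\}$, and let $u^*=U\tilde g$. This function is odd and shift-equivariant. By (F2), $\E|g-\tilde g|^2\le60\gamma N+2$. All rows of \eqref{eq:residual} have the same law, so (a) follows for large $N$.

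For (b), let $P$ be the orthogonal projection of $\R^N$ onto $\{\phi_0,\phi_M\}^\perp$. Anderson's inequality \cite{And} states that adding an independent vector to a centered Gaussian cannot increase the probability of a symmetric convex set. Hence $\mathbb P(Pg\in\cK_J)\ge1/2$. By (F2), there is $g'$ with $\E|g-g'|^2\le60\gamma M+2$ and $|(UPg')_i|\le\lambda$ for $0<i<M$. The path $UPg'$ vanishes at $0$ and $M$. Apply \eqref{eq:residual} with $\tilde g=Pg'$ on the rows $1,\dots,M$. Since $\E|g-Pg|^2\le2p$,
\[
\sqrt{D_M(0,0)}\le\sqrt{Mp\gamma_N}+\sqrt{2p}+\sqrt{60\gamma M+2}.
\]
Let $N\to\infty$.
\end{proof}

\begin{lem}\label{lem:upper}
Let $\kappa$ and $\lambda$ be as in Lemma~\ref{lem:bulk}. For every nonconstant $x$, with $T=\Lambda W+n\gamma$,
\[
\sqrt{D(\lambda\partial\TV(x))}\le\sqrt{\cL+pT}+C\sqrt{kp+T}.
\]
\end{lem}
\begin{proof}
Put $l_j=\frac12(|a_j|+|a_{j+1}|)\log L_j$ and $T_j=\Lambda|a_{j+1}-a_j|^2/L_j+\gamma L_j$. These sum to $\cL$ and $T$. By \eqref{eq:split} and Minkowski's inequality, it suffices to show
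\begin{equation}\label{eq:segment}
\sqrt{D_{L_j}(a_j,a_{j+1})}\le\sqrt{l_j+pT_j}+C\sqrt{p+T_j}.
\end{equation}

\emph{Case 1:} $L_j\le M_0$. Then \eqref{eq:segment} follows from Lemma~\ref{lem:short}, the identity $\lambda=\sqrt{p\Lambda}+4\sqrt\Lambda$, and the triangle inequality in $\R^2$.

\emph{Case 2:} $L_j>M_0$. Let $M=\min\{M_0,\lfloor L_j/2\rfloor\}$. Then $M\ge M_0/2$, so $\lambda^2/M\le Cp$. Forcing $u$ to vanish at distance $M$ from each end gives
\[
D_{L_j}(a_j,a_{j+1})\le D_M(a_j,0)+D_{L_j-2M}(0,0)+D_M(0,a_{j+1}),
\]
with $D_0=0$. Apply Lemma~\ref{lem:short} to the outer terms and Lemma~\ref{lem:bulk}(b) to the middle term. The triangle inequality in $\R^3$ gives \eqref{eq:segment}.
\end{proof}

The two bounds now give the threshold of an individual signal.

\begin{thm}\label{thm:each}
For all $n,p$ and every $x\in\R^{n\times p}$ with $k\ge1$ jumps,
\[
\Big|\sqrt{\delta_{\TV}(x)}-\sqrt{\cL+\tfrac12pR}\,\Big|\le C\sqrt{kp+R},
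\]
where $\cL$ and $R$ are given by \eqref{eq:LWR}. Moreover, $\delta_{\TV}(x)$ is within absolute constant factors of $\cL+p(k+R)$. Both statements also hold for $\min_{\lambda\ge0}D(\lambda\partial\TV(x))$.
\end{thm}
\begin{proof}
As $\kappa$ goes from $0$ to $1$, the ratio $\Lambda/\gamma$ goes continuously from $\infty$ to $0$. Choose $\kappa$ with $\Lambda W=n\gamma$. Since $\Lambda\gamma=(1-\kappa^2)(1-\kappa^4)/16$, we get $T=2\sqrt{nW\Lambda\gamma}\le R/2$. Lemma~\ref{lem:upper} gives all the upper bounds.

For the lower bounds, use Lemma~\ref{lem:lower} with $r=1$. Here $W_f=W$, $\Omega=n-1$ and $\cL_f\ge\cL-k\log2$. Take $\mu=W/n\le4$. For this value of $\mu$,
\[
\frac R2\ge n\kappa=\frac R2\Big(1+\frac\mu4\Big)^{-1/2}\ge\frac R2-\frac{W\sqrt\mu}{16}\ge\frac{R-k}2 .
\]
Thus $(R-k)/2\le\tau\le R$ by \eqref{eq:trace}. With $X^2=\cL+pR/2$ and $Y^2=kp+R$, inequality \eqref{eq:lower} gives $\delta_{\TV}(x)\ge X^2-CXY-CY^2$. This implies $\sqrt{\delta_{\TV}(x)}\ge X-CY$ with a larger $C$.

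Finally, $\TV'(x;\cdot)$ is linear on the $(k+1)p$-dimensional space of signals that are constant on every segment. Its kernel gives $\delta_{\TV}(x)\ge kp$. Together with $\delta_{\TV}(x)\ge\max\{\cL_f,p\tau\}$, this proves the constant-factor lower bound.
\end{proof}

\subsection{Worst-Case Signals}
For worst-case signals, the many-channel limit has a closed form at every jump density.

\begin{thm}\label{thm:worst}
Let $p\ge1$ and $1\le k<n$, and let $\Psi$ be as in \eqref{eq:Psi}.

(a) Let $\nu$ be any norm on $\R^p$, and let $f(z)=\sum_i\nu((Bz)_i)$. Some signal with $k$ jumps has
\[
\delta_f(x)\ge np\,\Psi\Big(\frac{k-1}n\Big)-2 .
\]

(b) Every signal with $k$ jumps has
\[
\delta_{\TV}(x)\le\Big(1+\frac C{\sqrt p}\Big)np\,\Psi\Big(\frac{k+1}n\Big).
\]
\end{thm}
\begin{proof}
(a) Scale $\nu$ so that its maximum on the Euclidean unit sphere is $1$, attained at $\xi$. Choose $x$ with $(Bx)_i=(-1)^i\xi$ for $i\le k$ and no other jumps. Then $f\le\TV$ with equality at $x$, so $\delta_f(x)\ge\delta_{\TV}(x)$.

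The first $k+1$ rows of $v=B^TBx$ have norms $1,2,\dots,2,1$, and the other rows vanish. We have
\[
\TV'(x;z)=\ip vz+\TV(z_{k+1},\dots,z_n).
\]
Let $w$ agree with $v$ on the first $k$ rows and vanish elsewhere, so that $|w|^2=4k-3$. Let $H$ be the filter on $n-k$ sites with $\mu=(4k-3)/(n-k)$. Form $z^0$ from $g$ by applying $H$ to its last $n-k$ rows. Put $z=z^0-\alpha w$ with $\alpha=\TV'(x;z^0)/|w|^2$. Then $\TV'(x;z)=0$.

The two terms of $\TV'(x;z^0)$ are odd and even in $g$, so they are uncorrelated. By \eqref{eq:cost},
\[
\E|\alpha w|^2\le\frac{4k-2+p(n-k)\mu\tr(H-H^2)}{4k-3}\le2+p\tr(H-H^2).
\]
Using $z$ in \eqref{eq:dual}, and then \eqref{eq:trace}, we get
\[
\delta_{\TV}(x)\ge kp+p\tr(2H-H^2)-\E|\alpha w|^2\ge p\Big(k+(n-k)\sqrt{\tfrac{4k-3}{4n-3}}\Big)-2 .
\]
Part (a) follows because $(k-1)/n\le(4k-3)/(4n-3)\le1$.

(b) Put $\eps=(k+1)/n$. The case $\eps=1$ is trivial, so assume $\eps<1$. Take $u^*$ from Lemma~\ref{lem:bulk}(a) with $\kappa=\sqrt\eps$, after extending $g$ by independent rows. By stationarity, the quantities
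\[
\zeta=\E\ip{g_i-g_{i+1}}{u^*_i},\qquad c_0=\E|u_i^*|^2,\qquad c_1=\E\ip{u^*_i}{u^*_{i+1}}\le\lambda^2
\]
do not depend on $i$. The residual energy per row is $\gamma^*=p-2\zeta+2c_0-2c_1\le\gamma(\sqrt p+C)^2$.

Use the path $u=u'+u''$. Here $u'$ equals $u^*$ on the $n-k-1$ positions of $[n-1]$ without a jump, $u''$ equals $\lambda a_j$ at each $t_j$, and both vanish elsewhere. Let $s$ be the number of segments of length at least $2$. The support set of $u'$ consists of $s$ runs, so it contains $n-k-1-s$ adjacent pairs. Expanding the square gives
\[
\E|g-\Delta u'|^2=(k+1)p+(n-k-1)\gamma^*+2c_1s .
\]
Counting segment by segment gives $|\Delta u''|^2\le2\lambda^2s+4\lambda^2(k+1-s)$. The cross term has mean zero because $u^*$ is odd. Hence
\[
\delta_{\TV}(x)\le(k+1)(p+4\lambda^2)+(n-k-1)\gamma^*\le\Big(1+\frac C{\sqrt p}\Big)np\,\big[\eps(1+4\Lambda)+(1-\eps)\gamma\big].
\]
By \eqref{eq:param}, the bracket equals $\eps+\frac12\sqrt\eps(1-\eps)^2+\frac12\sqrt\eps(1-\eps^2)=\Psi(\eps)$.
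\end{proof}

\subsection{Random Jumps}
We finish with average-case signals, where we also optimize over penalties of longer range.

\begin{thm}\label{thm:average}
Let $p,r\ge1$, and let $x$ be a random signal with jump rate $\eps>0$. Suppose that $\ell=\log(1/(r\eps))\ge3$, and put
\[
\Phi=\eps\Big(\frac\ell p+\sqrt{\frac\ell2}\Big).
\]

(a) For every $f\in\cF_{p,r}$, almost surely,
\[
\liminf_{n\to\infty}\frac{\delta_f(x)}{np}\ge(1-C\ell^{-1/2})\,\Phi .
\]

(b) If $r\le p$, there is an explicit $f\in\cF_{p,r}$ such that, almost surely,
\[
\limsup_{n\to\infty}\frac{\delta_f(x)}{np}\le(1+C\ell^{-1/4})\,\Phi ,
\]
where $n$ runs through the multiples of the period of $f$. For $r=1$ one can take $f=\TV$.
\end{thm}
\begin{proof}
We will repeatedly use $\eps(p+\sqrt\ell)\le C\ell^{-1/2}p\Phi$. All almost sure limits below come from the ergodic theorem for the shift by one period.

(a) A seminorm is differentiable in almost every direction, so the gradients in Lemma~\ref{lem:lower} exist almost surely. Given the jump positions, the $b_j$ are independent and bounded. They are centered, because the gradient of a seminorm is odd. Also,
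\[
\E|b_j|^2\ge\E\ip{b_j}{a_j}^2=\omega_{t_j}^2 .
\]
For $L\ge r$, two given positions $t$ and $t+L$ away from the boundary are consecutive isolated jumps with probability
\[
\eps^2(1-\eps)^{L+2r-3}\ge(1-2e^{-\ell})\,\eps^2(1-\eps)^{L-1}.
\]
Given this event, they contribute at least $(\omega_t^2+\omega_{t+L}^2)/L$ to $W_f$ in expectation. The ratio $\Omega/n$ tends to the average of $\omega_t^2$ over a period, which is positive. Therefore
\[
\liminf_{n\to\infty}\frac{W_f}\Omega\ge2\eps^2(1-2e^{-\ell})\sum_{r\le L\le1/\eps}\Big(\frac1L-\eps\Big)\ge2\eps^2(1-2e^{-\ell})(\ell-1)>2\eps^2(\ell-2).
\]
The same pair contributes $\log_+(L/(2r))$ to $\cL_f$. If $L$ is geometric with mean $1/\eps$, then $\mathbb P(\eps L\le s)\le s$, so $\E\log(\eps L)\ge-1$. It follows that
\[
\liminf_{n\to\infty}\cL_f/n\ge\eps(1-2e^{-\ell})(\ell-1-\log2)\ge\eps(\ell-3).
\]
Apply Lemma~\ref{lem:lower} with $\mu=2\eps^2(\ell-2)$. We have $k/n\to\eps$ and $\tau/n\to\kappa$. Since $\eps\le e^{-\ell}$, the limit satisfies $\eps(\sqrt{\ell/2}-C)\le\kappa\le\eps\sqrt{\ell/2}$. Thus \eqref{eq:lower} gives
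\[
\liminf_{n\to\infty}\delta_f(x)/n\ge p\Phi-C\eps(p+\sqrt\ell),
\]
which proves (a).

(b) \emph{The penalty.} Take $q=1$ if $p\le\ell$, and $q=\lceil r/2\rceil$ otherwise. Put $\eps'=q\eps$ and $\ell'=\log(1/\eps')$. Since $r\le p$, in both cases $\ell\le\ell'\le\ell+\log\ell$.

Divide the rows into $n'=n/q$ consecutive blocks. Let $y_b$ be $q^{-1/2}$ times the sum of the rows in block $b$. Let $X_b\in\R^{(q-1)\times p}$ hold the remaining coordinates of that block, in a fixed orthonormal basis of the vectors with sum zero. The map $x\mapsto(y,X_1,\dots,X_{n'})$ is an isometry. Take $\lambda$ from Lemma~\ref{lem:bulk} with $\kappa=\eps'\sqrt{\ell'/2}<1$, and define
\begin{equation}\label{eq:penalty}
f(x)=\lambda\,\TV(y)+4\sqrt p\,\sum_b\|X_b\|_*,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. For $q=1$ this is a multiple of $\TV$. Each $X_b$ depends only on the differences inside its block, and
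\begin{equation}\label{eq:coarse}
(By)_b=q^{-1/2}\sum_{|s|<q}(q-|s|)(Bx)_{bq+s}.
\end{equation}
Since $2q-1\le r$, we have $f\in\cF_{p,r}$. By \eqref{eq:dual},
\begin{equation}\label{eq:twoparts}
\delta_f(x)\le D(\lambda\partial\TV(y))+\sum_bD\big(4\sqrt p\,\partial\|X_b\|_*\big).
\end{equation}

\emph{The nuclear norm terms.} These occur only when $q>1$, and then $p>\ell$. We follow the usual computation \cite{CRPW}. Let $X_b=U\Sigma V^T$ be a reduced singular value decomposition. Its rank $\rho$ is at most the number of jumps inside the block. For Gaussian $G$, put $G'=(I-UU^T)G(I-VV^T)$. Clip the singular values of $G'$ at $4\sqrt p$ and add $4\sqrt p\,UV^T$. The result lies in $4\sqrt p\,\partial\|X_b\|_*$. Since $q\le p$, Gaussian concentration gives
\[
D\big(4\sqrt p\,\partial\|X_b\|_*\big)\le\rho(p+q)+16p\rho+q\,\E(\|G\|_{\rm op}-4\sqrt p)_+^2\le18p\rho+2qe^{-2p}.
\]
Now $e^{-2p}\le e^{-\ell}=r\eps\le p\eps$. So the sum in \eqref{eq:twoparts} is at most $18pk+2np\eps$.

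\emph{The coarse signal.} Almost surely, no sum in \eqref{eq:coarse} with a nonzero term vanishes. This is trivial for $q=1$, and for $q>1$ the jump directions have no atoms. Suppose that $b$ and $b+L$ are consecutive jumps of $y$, with $L\ge2$. Then $x$ has no jump in $(bq,(b+L)q)$. It has a jump in each of $((b-1)q,bq]$ and $[(b+L)q,(b+L+1)q)$. The probability of this event is at most $\eps'^2e^{-\eps'(L-1)}$. Given the jump positions of $x$, the two coarse directions are independent and symmetric, so their squared distance has mean $2$.

Two adjacent jumps of $y$ have the same direction unless $x$ has at least two jumps among $3q-1$ specified positions. That event has probability at most $9\eps'^2/2$, and it contributes at most $4$ to $W(y)$. The two end segments contribute $o(n)$ to $W(y)$ and $\cL(y)$. Hence
\begin{align*}
\limsup\frac{W(y)}{n'}&\le18\eps'^2+2\eps'^2\sum_{L\ge2}\frac{e^{-\eps'(L-1)}}L\le2\eps'^2(\ell'+10),\\
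\limsup\frac{\cL(y)}{n'}&\le\eps'^2\sum_{L\ge2}e^{-\eps'(L-1)}\log L\le\eps'\int_0^\infty\eps'e^{-\eps's}\log(s+2)\,ds\le\eps'(\ell'+1),
\end{align*}
where the last step is Jensen's inequality.

Apply Lemma~\ref{lem:upper} to $y$, which has at most $2k$ jumps. Since $\Lambda\le1/(8\kappa)$,
\[
\limsup\frac T{n'}\le\frac{2\eps'^2(\ell'+10)}{8\kappa}+\frac{\kappa+\kappa^3}2\le\eps'\big(\sqrt{\ell'/2}+C\big).
\]
Using $n'\eps'=n\eps$, we obtain
\[
\limsup\frac{D(\lambda\partial\TV(y))}n\le\eps\Big(\sqrt{\ell'+p\sqrt{\ell'/2}}+C\sqrt{p+\sqrt{\ell'}}\Big)^2\le(1+C\ell^{-1/4})\,p\Phi .
\]
The nuclear norm terms add at most $20p\eps\le C\ell^{-1/2}p\Phi$ in the limit. Now \eqref{eq:twoparts} proves (b).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under i.i.d.\ Gaussian measurements, joint recovery improves the TV phase transition only to a limited extent. The worst-case curve tends to $\eps+(1-\eps)\sqrt\eps$ as the number of channels grows, and no other norm on the jumps does better. For sparse random jumps, no seminorm of fixed range and period improves the leading term of \eqref{eq:intro}. When $r\le p$ and $r\eps\to0$, the penalty \eqref{eq:penalty} is asymptotically optimal in $\cF_{p,r}$.

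We have not determined the optimum over $\cF_{p,r}$ for all $r>p$, although the lower bound holds there. For fixed $p$, the worst-case curve is determined only up to the factor $1+O(p^{-1/2})$. We also do not treat the model in which each channel is measured separately.

\end{document}
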